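# A POLYNOMIAL PRICE FOR SHARED EVIDENCE IN CHECKPOINTED UPGRADE PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective certification attains the minimum information cost of a safe upgrade route on a chain of checkpoints, provided that different blocks use disjoint evidence labels. We determine the worst-case exponent of the loss when labels recur across blocks and all labels are equally hard to test. For every $\varepsilon>0$ we construct chains with $p$ labels and $p^{O(\varepsilon^{-3})}$ edges on which every policy with error $\delta\le p^{-2}$ needs $p^{1/2-\varepsilon}$ times the information cost of the best route. This holds on all but a $1/p$ fraction of sign assignments and allows unlimited computation. Each block can be fully tested at its entry, and no diagnostic is ever lost, but some diagnostics become available only at later checkpoints. Conversely, on every equal-gap chain, a simple policy loses at most a factor $\sqrt p$ as $\delta\downarrow0$. The construction also gives an unconditional lower bound of $S^{\Omega(1)}$ on the randomized competitive ratio of online minimum-label path at input size $S$. The best earlier bound known to us is $\exp(\Omega(\sqrt{\log S}))$.

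## 1 INTRODUCTION

Evidence collected for one upgrade may justify another much later. A planner would like to choose early edits whose evidence it can use again. This is difficult when it learns only later which edits will be safe. We study the resulting cost in the sign-testing model of *Selective Certification for Safe Upgrade Planning* (Anonymous, 2027), abbreviated SC below.

SC proves that the cheapest positive route determines the leading query cost in two settings. In the first, every diagnostic is available from the start. In the second, the graph is a chain of blocks, each testable at its entry, and no label occurs in two blocks. Its Appendix C observes that locally optimal choices can be wasteful once labels recur. That leaves open whether a better planner could recover the benchmark, perhaps up to a constant or logarithmic factor. Our question is how far the checkpoint guarantee can be extended when evidence is shared across blocks.

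There is a reason to hope for logarithms. If each block is a bundle of parallel edges, choosing routes is online set cover, which has a polylogarithmic competitive ratio (Alon et al., 2009). A square-root lower bound for set cover is known, but it needs exponentially large inputs (Doron-Arad & Naor, 2026). For bundles of two-edge routes, the bound of Hoppenworth et al. (2026) exceeds every polylogarithm of the input size and remains below every polynomial.

We show that the loss for general routes is polynomial. With $p$ equally hard labels it reaches $p^{1/2-\varepsilon}$ on graphs of polynomial size, and it does so on almost every sign assignment. The main step is a small graph that stands in for exponentially many candidate routes and prevents a planner from splicing many of them out of a few labels. A policy that loses at most $\sqrt p$ shows that the exponent is optimal for equal gaps.

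## 2 A CHECKPOINT CONTRACT WITH SHARED LABELS

**Signs and observations.** The upgrade graph is a known finite directed acyclic graph with edge set $E$. Parallel edges are allowed. Each edge carries a label $j\in[p]$, and its gain is a known positive multiple of the unknown $\theta_j\in\{-\gamma,+\gamma\}$. A query of $j$ returns an independent $\mathcal N(\theta_j,\sigma^2)$ observation. Deploying an edge reveals nothing. We assume *equal gaps* throughout: the known magnitude $\gamma$ is the same for all labels. Let $N$ be the total number of queries.

**Checkpoint chains.** A *chain* consists of $K$ blocks in series. Block $t$ leads from checkpoint $s_t$ to checkpoint $s_{t+1}$ and has label set $J_t$. Each node has a known set of labels that may be queried there, and the set at $s_t$ contains $J_t$. A block route is *eligible* if its gain under positive signs meets that block's quota. A complete route is eligible if all its block routes are. This is the checkpoint contract of SC with one change: the sets $J_t$ may overlap.

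**Correctness and the benchmark.** A sign assignment is *feasible* if some eligible complete route has only positive labels. A policy is *$\delta$-correct* if, on every assignment, with probability at least $1-\delta$ it deploys no negative edge and finishes correctly. Finishing correctly means completing an eligible route on a feasible assignment and reporting infeasibility otherwise.

For feasible $\theta$, let $k_\theta$ be the least number of distinct labels on a positive eligible complete route. Put

$$\ell=\log(1/\delta),\qquad c=\frac{\sigma^2}{2\gamma^2},\qquad C_\theta=c\,k_\theta. \tag{1}$$

Every label can be queried before it is needed, so $C_\theta$ is also the access-constrained cost $C_\theta^{\rm acc}$ of SC. Theorems 1 and 2 of SC attain $C_\theta\ell+O_\theta(\log\ell)$ under global access and under disjoint blocks, respectively.

**Worked example.** Let the first block offer label $a$ or label $b$. Let the second offer the two-edge routes $(a,g)$ and $(b,g')$, where $g$ and $g'$ cannot be queried before $s_2$. Suppose that $a$, $b$ and exactly one of $g,g'$ are positive. Two labels suffice in either world. The first choice cannot depend on the world, so a planner uses $5/2$ labels on average. Our construction repeats this situation many times while keeping both the best route and the graph small.

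## 3 A NEAR-SQUARE-ROOT LOWER BOUND ON POLYNOMIAL-SIZE CHAINS

**Theorem 1 (Price of sharing across checkpoints).** *Fix $0<\varepsilon<1/2$. For infinitely many $p$ there is an equal-gap chain with $p$ labels and $p^{O(\varepsilon^{-3})}$ edges that has the following property. For every $\delta\le p^{-2}$ and every $\delta$-correct policy, all but a $1/p$ fraction of the $2^p$ sign assignments are feasible and satisfy*

$$\mathbb E_\theta N\ \ge\ p^{1/2-\varepsilon}\,C_\theta\,\ell. \tag{2}$$

*In this chain, all routes through a block have the same positive-sign gain, and a diagnostic remains available once it has become available.*

On these assignments, (2) exceeds the access lower bound (9) of SC by the factor $p^{1/2-\varepsilon}$. It also applies in the average case, when the signs are independent fair coins and the policy knows this.

The obstruction is present without noise. In *online minimum-label path*, labeled directed acyclic graphs arrive one at a time, each with a source and a sink. After each arrival, the algorithm must own all labels of some source–sink path in that graph. Purchases are permanent and cost one per label. The input size is the total number of edges.

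**Corollary 2 (Online minimum-label path).** *For every $0<\varepsilon<1/2$ and infinitely many $p$, every randomized online algorithm has competitive ratio at least $p^{1/2-\varepsilon}$ against an oblivious adversary, on inputs with $p$ labels and size $p^{O(\varepsilon^{-3})}$. In particular, there is an absolute $\eta>0$ such that the ratio on inputs of size at most $S$ is at least $S^\eta$ for infinitely many $S$.*

**Why earlier evidence stops being useful.** A candidate plan is a long string $x$. It uses one *gate* label for each symbol, and further labels called *tags*, which are hashes of its substrings. Block $t$ requires the gates of a prefix of $x$, and that prefix grows with $t$. In hindsight, one string with positive gates serves the whole chain. A string chosen in block $t$ almost always meets a negative gate in block $t+1$. The planner therefore needs a new string in every block, and new strings need many new tags.

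**Why a small graph can enforce this.** One route per string would take exponentially many edges. We instead use a *pass*, which reads a string once and keeps a bounded number of short fingerprints. A seed tells the pass which few tags to check for each substring. A block has one pass for every seed, and the planner may use a different string in each pass.

The danger is splicing. Strings that agree on their fingerprints can exchange pieces, so a small tag set might support very many strings. Lemma 5 shows that this cannot happen for all seeds at once. Call a substring *heavy* if the tag set contains a noticeable fraction of its tags. Expansion keeps the number of heavy substrings polynomial. Joining two heavy pieces gives only polynomially many candidates, and some seed rejects every candidate that is not itself heavy. The count thus returns to the expansion bound after each join. Appendix B gives the full argument.

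**Relation to earlier lower bounds.** The outer game follows the same scheme as Doron-Arad & Naor (2026). They take exponentially many candidate covers with large unions, discard a random half in each round, and obtain ratio $\Omega(\sqrt p)$ for online set cover with $p$ sets. The upper bound of Alon et al. (2009) forces such instances to have $\exp(\Omega(\sqrt p/\log p))$ elements. Corollary 2 reaches the same exponent, up to $\varepsilon$, at polynomial size by using paths.

Hoppenworth et al. (2026), in their study of online directed Steiner network, construct weighted online Min-Rep instances with gap $\exp(\Omega(\sqrt{\log S}))$. A Min-Rep constraint is a bundle of two-edge routes. This is the best earlier bound in terms of input size that we know for label paths.

Our fingerprints come from the expander of Guruswami et al. (2009), in the additive form noted by Cheraghchi (2010). Extending and pruning a short list of prefixes goes back to Goldreich & Levin (1989). Umans (1999) used dispersers to obtain large approximation gaps for monotone minimization. The step needed here is Lemma 5, which enforces the pruning inside a polynomial-size labeled graph.

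## 4 A POLICY WITH THE MATCHING EXPONENT

Choosing the cheapest route in each block can lose a factor linear in $p$, even when certificates are reused. For example, let each block offer a private one-label route and a common two-label route, all positive. That rule uses $p-2$ labels where two suffice.

A better rule uses the known graph to choose evidence that will last. Say that a label set *serves* a block if it contains the labels of an eligible route through it. Fix $r\ge1$, and call a label *rare* if it occurs in at most $r$ blocks. The following rule assumes that the signs in $J_1\cup\dots\cup J_t$ are known at $s_t$. It keeps a label set called a *kit*, initially empty.

> **Farthest-Reach, checkpoint $t$**
> 1. If the kit serves block $t$, take a route inside the kit.
> 2. Otherwise choose a new kit of at most $r$ positive labels from $J_1\cup\dots\cup J_t$. Choose it to serve blocks $t,\dots,t'$ with $t'$ as large as possible, and take a route inside it.
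> 3. If no such kit serves block $t$, or more than $r$ kits would be chosen in total, stop using kits. In this and every later block, take a positive eligible route with the fewest distinct rare labels.

Appendix C runs this rule on screened signs and certifies each label before its first deployment, using the explore–verify design of Karnin (2016) and SC.

**Theorem 3 (Upper bound for equal gaps).** *Every equal-gap chain has $\delta$-correct policies that stop with finite expected cost on every sign assignment and satisfy, on each feasible $\theta$ as $\delta\downarrow0$,*

$$\mathbb E_\theta N\ \le\ \min\{\sqrt p,\ 3|E|^{1/3}\}\;C_\theta\,\ell+O(\log\ell). \tag{3}$$

*The implied constant depends on the chain and on $c$.*

**Why few kits are needed.** Suppose the best route has at most $r$ labels. The part of its label set seen so far is always an allowed kit. A farthest-reaching kit can therefore expire only when another label of the best route has appeared, so at most $k_\theta$ kits are chosen. If the best route has more than $r=\sqrt p$ labels, even certifying every label meets the first bound. The split into rare and frequent labels, familiar from approximation algorithms for label paths (Hassin et al., 2007), gives the bound in $|E|$.

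## 5 SCOPE AND CONCLUSION

The lower bound is a worst-case statement about graphs, although it covers almost all signs on those graphs. Its tag tables are chosen by the probabilistic method, and its exceptional assignments may depend on the policy and on $\delta$. The routes are long, so it does not improve the known bounds for Min-Rep or directed Steiner network. The upper bound assumes equal gaps and a graph known in advance, and it is not claimed to run in polynomial time. In terms of edges, the worst loss lies between $|E|^\eta$ and $3|E|^{1/3}$. Our $\eta$ is small, and we do not determine the best value.

In terms of labels, the worst-case exponent for equal gaps is $1/2$, and polynomial-size graphs approach it. The checkpoint theorem of SC therefore has no extension to shared labels with a subpolynomial loss, whatever planner is used.

## A NOTATION AND CITED FACTS

For the lower bound, set $d=\lceil3/\varepsilon\rceil$. Let $m\ge\max\{32,4d\}$ be a power of two that is sufficiently large in terms of $\varepsilon$.

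| Symbol | Meaning |
|---|---|
| $n=m^d$ | Length of a string over the alphabet $[m]$ |
| $K=m^{d-1}$ | Number of blocks |
| $\mathcal T$, of size $m^{2d+4}$ | Set of tags |
| $\Gamma=m^{2d+1}/4$ | Tag budget that the planner will exceed |
| $q_\nu=m^{\nu+3}$ | Field size at level $\nu\in[d]$ |
| $H_\nu=m^{2d-1-\nu}$ | Bound on heavy strings at level $\nu$ |
| $R=5d+1$ | Evaluation points per level in a seed |

Note that $H_\nu q_\nu=4m\Gamma$ and $H_d=K$. The proofs use three published facts.

**Expansion** (Guruswami et al., 2009, Theorem 3.3). Let $F$ be a field of size $q$, let $g\in F[X]$ be irreducible of degree $D$, and let $h,M$ be positive integers. For $f\in F[X]$ of degree less than $D$ and $a\in F$, put

$$\Phi(f,a)=\big((f^{h^e}\bmod g)(a)\big)_{0\le e<M}\in F^M.$$

Every set $W$ of at most $h^M$ such polynomials satisfies

$$\big|\{(a,\Phi(f,a)):f\in W,\ a\in F\}\big|\ \ge\ \big(q-(D-1)(h-1)M\big)\,|W|. \tag{4}$$

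**Change of measure** (Kaufmann et al., 2016, Lemma 1). Let $\theta,\theta'$ differ only at label $j$, and let $N_j$ count queries of $j$. If an event $\mathcal A$ is determined by a bounded number of steps of the policy, then

$$\mathbb E_\theta N_j\ \ge\ c\;\mathrm{kl}\big(\mathbb P_\theta(\mathcal A),\mathbb P_{\theta'}(\mathcal A)\big), \tag{5}$$

where $\mathrm{kl}$ is binary relative entropy.

**Sign tests** (Wald, 1945; Lorden, 1970; see also Appendix B.2 of SC). A test at $(+A,-B)$ adds the log-likelihood ratios of fresh queries until the sum leaves $(-B,A)$. It accepts a negative label with probability at most $e^{-A}$ and rejects a positive label with probability at most $e^{-B}$. Its expected length is at most $c\max\{A,B\}+\kappa$, where $\kappa$ depends only on $c$. These bounds hold conditionally on the history before the test.

## B THE LOWER BOUND

### B.1 Windows, fingerprints, and tags

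A *window* of level $\nu\in[d]$ is a triple $I=(\nu,u,v)$ with $0\le u<m^{d-\nu}$ and $v\in[m]$. It covers the positions

$$um^\nu+1,\ \dots,\ um^\nu+vm^{\nu-1}.$$

Write $x_I$ for the restriction of $x\in[m]^n$ to these positions. Level $\nu$ has $m^{d-\nu+1}$ windows, so there are at most $dm^d$ windows in all. The window $(d,0,m)$ covers the whole string.

For each level, fix a field $F_\nu$ of size $q_\nu$, an identification of $[m]$ with a subset of $F_\nu$, and an irreducible polynomial of degree $m^\nu$ over $F_\nu$. A string $y$ of length at most $m^\nu$ defines $f_y=\sum_i y_iX^{i-1}$. Distinct strings of the same length define distinct polynomials. Let $\Phi_\nu(y,a)=\Phi(f_y,a)$, with $h=m$ and $M=2d$. We call $(a,\Phi_\nu(y,a))$ a *fingerprint* of $y$.

The field has characteristic two and $m$ is a power of two. Hence $f\mapsto f^{m^e}$ is additive, as are reduction and evaluation. Consequently, when a symbol is appended to $y$, the new value of $\Phi_\nu(\cdot,a)$ is determined by the old value, the length of $y$, and that symbol.

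Each level-$\nu$ window $I$ will have a table $\pi_I:F_\nu\times F_\nu^{2d}\to\mathcal T$. For a string $y$ on $I$, define the tag

$$\tau_I(y,a)=\pi_I\big(a,\Phi_\nu(y,a)\big).$$

Given $L\subseteq\mathcal T$, call $y$ *heavy on $I$* if $\tau_I(y,a)\in L$ for at least $q_\nu/m$ points $a\in F_\nu$.

**Lemma 4 (Few heavy strings).** *The tables can be chosen so that, for every $L\subseteq\mathcal T$ with $|L|\le\Gamma$, each level-$\nu$ window has fewer than $H_\nu$ heavy strings.*

*Proof.* Fix a level-$\nu$ window $I$ and choose the entries of $\pi_I$ independently and uniformly. For a set $W$ of $H_\nu$ strings on $I$, let $\mathcal F(W)$ be the set of their fingerprints. It has at most $H_\nu q_\nu=4m\Gamma$ elements. Call $W$ *bad* if

$$|\mathcal F(W)|-|\pi_I(\mathcal F(W))|\ge\Gamma.$$

Expose the table on $\mathcal F(W)$ one entry at a time. Each entry repeats an earlier value with conditional probability at most $4m\Gamma/|\mathcal T|=m^{-2}$. A bad set needs at least $\Gamma$ repeats, so

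$$\mathbb P(W\text{ is bad})\le\binom{4m\Gamma}{\Gamma}m^{-2\Gamma}\le(4e/m)^\Gamma\le2^{-\Gamma}.$$

The number of sets $W$ is at most $m^{m^\nu H_\nu}=2^{m^{2d-1}\log_2m}<2^\Gamma$. Hence some table has no bad set. Fix such a table for each window.

Suppose that $|L|\le\Gamma$ and that $W$ consists of $H_\nu$ heavy strings on $I$. At least $H_\nu q_\nu/m=4\Gamma$ pairs $(y,a)\in W\times F_\nu$ have their tag in $L$. We have $H_\nu\le m^{2d}$, and $m\ge4d$ gives

$$(m^\nu-1)(m-1)\,2d\le q_\nu/(2m).$$

By (4), the number of pairs in $W\times F_\nu$ exceeds the number of their distinct fingerprints by at most $H_\nu q_\nu/(2m)=2\Gamma$. The same bound then holds for every subset of these pairs. So at least $2\Gamma$ distinct fingerprints in $\mathcal F(W)$ are mapped into $L$. They take at most $\Gamma$ values, which makes $W$ bad. This is a contradiction. □

### B.2 A small tag set supports few strings at some seed

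A *seed* is an array $\omega=(a_{\nu,\rho})_{\nu\in[d],\,\rho\in[R]}$ with $a_{\nu,\rho}\in F_\nu$. The set $\mathcal S$ of seeds has size at most $m^{(d+3)dR}$. For $x\in[m]^n$, put

$$T_\omega(x)=\{\tau_I(x_I,a_{\nu,\rho}):\ I=(\nu,u,v)\text{ a window},\ \rho\in[R]\}.$$

**Lemma 5 (No splicing).** *For every $L\subseteq\mathcal T$ with $|L|\le\Gamma$, there is a seed $\omega$ such that fewer than $K$ strings $x\in[m]^n$ satisfy $T_\omega(x)\subseteq L$.*

*Proof.* Fix $L$. A *candidate* on $I=(\nu,u,v)$ is a concatenation $y'y''$ in which:

- $y'$ is heavy on $(\nu,u,v-1)$, or is empty if $v=1$;
- $y''$ is heavy on $(\nu-1,\,um+v-1,\,m)$, or is any single symbol if $\nu=1$.

The second piece occupies the last $m^{\nu-1}$ positions of $I$, and the first piece occupies the others. By Lemma 4, each piece has at most $m^{2d}$ possibilities. Each window therefore has at most $m^{4d}$ candidates. The candidates depend on $L$ but not on the seed.

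Choose $\omega$ uniformly. If a candidate $y$ on $I$ is not heavy on $I$, then its $R$ tags $\tau_I(y,a_{\nu,\rho})$ all lie in $L$ with probability less than $m^{-R}$. The probability that this occurs for some window and candidate is at most

$$dm^d\cdot m^{4d}\cdot m^{-5d-1}=d/m<1.$$

Fix a seed for which it never occurs.

Let $T_\omega(x)\subseteq L$. We show that $x_I$ is heavy on every window $I=(\nu,u,v)$, by induction on $(\nu,v)$ in lexicographic order. The induction hypothesis, applied to the two pieces of $x_I$, shows that $x_I$ is a candidate. For $(\nu,v)=(1,1)$ this needs no hypothesis. All $R$ tags of this candidate lie in $L$, so it is heavy by the choice of seed.

In particular, $x$ is heavy on $(d,0,m)$. Lemma 4 allows fewer than $H_d=K$ such strings. □

### B.3 The chain

**Labels and access.** Each tag has $m$ labels, called its *copies*. Each position $i\in[n]$ and symbol $z\in[m]$ has a *gate* label $(i,z)$. Thus

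$$p=m^{2d+5}+m^{d+1}\le2m^{2d+5}.$$

This count includes copies that occur on no edge. Copies can be queried everywhere. The gate $(i,z)$ can be queried at checkpoint $s_{\lceil i/m\rceil}$ and all later nodes, and nowhere earlier.

**Passes.** Fix a block index $t\in[K]$ and a seed $\omega$. For a string $x$ and $0\le i\le n$, the *open string* of level $\nu$ at $i$ is $x_{um^\nu+1}\cdots x_i$, where $u=\lfloor i/m^\nu\rfloor$. It is empty when $m^\nu$ divides $i$. The *state* at $i$ lists $\Phi_\nu(y,a_{\nu,\rho})$ for all $\nu$ and $\rho$, where $y$ is the open string of level $\nu$.

At most one window of each level ends at a position $i\ge1$. Its string is the open string at $i-1$ followed by $x_i$. By additivity, the position $i$, the state at $i-1$ and the symbol $x_i$ determine both the state at $i$ and the tags that windows ending at $i$ contribute to $T_\omega(x)$.

The pass has a node for each position and each attainable state. For every node at position $i-1$ and every symbol $z$, add a separate connection to the resulting node at position $i$. The connection consists of the following pieces in series:

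- for each window ending at $i$ and each $\rho\in[R]$, a bundle of $m$ parallel edges labeled by the copies of the corresponding tag;
- if $i\le tm$, one edge labeled by the gate $(i,z)$.

A level-one window ends at every position, so each connection is nonempty. All open strings are empty at positions $0$ and $n$, so the pass has one entry and one exit.

A route through the pass determines a string $x\in[m]^n$, and every string occurs. The route uses a copy of every tag in $T_\omega(x)$ and the gates $(i,x_i)$ for $i\le tm$. It uses no other tags or gates.

**Blocks and size.** Block $t$ is the series composition of its passes over all $\omega\in\mathcal S$. Its gates have positions at most $tm$, so all its labels can be queried at $s_t$. Its routes all have the same number of edges. Give each edge positive-sign gain one and each block quota zero. Then all routes through a block have equal gain and are eligible.

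A state consists of $2d^2R$ field elements, each from a field of size at most $m^{d+3}$. A connection has at most $dRm+1$ edges. Therefore

$$|E|\le K\,|\mathcal S|\cdot n\cdot m^{2(d+3)d^2R}\cdot m\,(dRm+1)=m^{O(d^4)}=p^{O(\varepsilon^{-3})}, \tag{6}$$

with absolute implied constants.

### B.4 Routes chosen without lookahead use many labels

Consider a randomized procedure that chooses routes through blocks $1,2,\dots$ in order and may stop early. Call it *nonanticipating* if, for every $t$, the law of its outcomes in the first $t$ blocks does not depend on the signs of gates at positions beyond $tm$. Every policy on the chain is nonanticipating, because it cannot query those gates until it has crossed block $t$.

**Lemma 6 (Hindsight gap).** *For every nonanticipating procedure, all but a $1/p$ fraction of assignments $\theta$ have both of the following properties.*

1. *The assignment is feasible and $k_\theta\le2d\,m^{d+4}$.*
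2. *With probability at most $1/4$ under $\theta$, the procedure completes a positive route having at most $\Gamma$ distinct labels.*

*Proof.* Draw $\theta$ uniformly. Except with probability at most $(|\mathcal T|+n)2^{-m}$, every tag has a positive copy and every position has a positive gate. In that case, choose a string $x$ whose gates are all positive, and fix one positive copy of each tag. Follow $x$ in every pass, using these copies. Over all seeds, a level-$\nu$ window contributes at most $q_\nu$ tags. Hence

$$k_\theta\le n+\sum_{\nu=1}^d m^{d-\nu+1}q_\nu=n+d\,m^{d+4}\le2d\,m^{d+4}.$$

If the procedure crosses block $t$, let $x^{t,\omega}$ be its string in the pass with seed $\omega$. Let $\mathcal B$ be the event that, for some $t<K$ and some $\omega$, block $t$ is crossed and the $m$ gates

$$(i,x_i^{t,\omega}),\qquad tm<i\le(t+1)m,$$

are all positive. The gate signs at these positions are fair coins, independent of the outcomes in the first $t$ blocks. Thus $\mathbb P(\mathcal B)\le K|\mathcal S|2^{-m}$. By Markov's inequality, $\mathbb P_\theta(\mathcal B)\le1/4$ for all but a $4K|\mathcal S|2^{-m}$ fraction of assignments.

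Suppose that the procedure completes a positive route and $\mathcal B$ does not occur. Fix $\omega$ and $t<t'$. The string $x^{t,\omega}$ has a negative gate at some position at most $(t+1)m$. The string $x^{t',\omega}$ has none, because the route uses its gates up to position $t'm$. So the $K$ strings $x^{1,\omega},\dots,x^{K,\omega}$ are distinct.

Let $L$ be the set of tags with a copy on the route. For every seed $\omega$, we have found $K$ distinct strings $x$ with $T_\omega(x)\subseteq L$. Lemma 5 forces $|L|>\Gamma$. The event in property 2 is therefore contained in $\mathcal B$.

The two exceptional fractions sum to at most $(|\mathcal T|+n+4K|\mathcal S|)2^{-m}$. For fixed $d$, both the first factor and $p$ are polynomial in $m$. The sum is at most $1/p$ for large $m$. □

### B.5 From deployed labels to queries

The next lemma is a variant of Lemma 3 of SC with a smaller additive term.

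**Lemma 7 (Information cost).** *Let $Y$ be the number of distinct positive labels deployed by a $\delta$-correct policy. If $\delta\le p^{-2}$, then*

$$\mathbb E_\theta N\ge c\left(\frac\ell2\,\mathbb E_\theta Y-1\right).$$

*Proof.* Let $j$ be positive under $\theta$, and let $\theta'$ flip it. Under $\theta'$, the policy deploys $j$ with probability at most $\delta$. The variational formula for relative entropy gives, for $\beta\le\delta$,

$$\mathrm{kl}(\alpha,\beta)\ge\frac{\alpha\ell}2-\log\big(1-\beta+\beta e^{\ell/2}\big)\ge\frac{\alpha\ell}2-\sqrt\delta.$$

Apply (5) to the event that $j$ is deployed within a given number of steps, and let that number grow. Since $\sqrt\delta\le1/p$,

$$\mathbb E_\theta N_j\ge c\left(\frac\ell2\,\mathbb P_\theta(j\text{ is deployed})-\frac1p\right).$$

Sum over the positive labels. □

*Proof of Theorem 1.* Appendix B.3 gives the size, gain and access properties. Fix a $\delta$-correct policy and an assignment with both properties of Lemma 6. With probability at least $1-\delta-1/4\ge1/2$, the policy deploys more than $\Gamma$ distinct positive labels. Lemma 7 and $C_\theta\le2cd\,m^{d+4}$ give

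$$\mathbb E_\theta N\ge c\left(\frac{\Gamma\ell}4-1\right)\ge\frac{c\,\Gamma\ell}8\ge\frac{m^{d-3}}{64d}\,C_\theta\,\ell.$$

Finally, $p\le2m^{2d+5}$ and

$$\frac{d-3}{2d+5}=\frac12-\frac{11}{4d+10}>\frac12-\varepsilon.$$

Hence $m^{d-3}/(64d)\ge p^{1/2-\varepsilon}$ for all large powers of two $m$. □

*Proof of Corollary 2.* Given $\theta$, let request $t$ be block $t$ with its negative edges deleted. Stop if a request has no source–sink path. The first $t$ requests do not depend on gates at positions beyond $tm$. An online algorithm thus defines a nonanticipating procedure: after each request, take the first path, in a fixed order, whose labels the algorithm owns.

Fix an assignment with both properties of Lemma 6. Its request sequence is fixed in advance and has optimum at most $2d\,m^{d+4}$. The algorithm serves every request, so its expected cost is at least $3\Gamma/4$. The ratio is at least $3m^{d-3}/(32d)\ge p^{1/2-\varepsilon}$. Taking $\varepsilon=1/4$ and using (6) gives the bound in terms of input size. □

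## C THE UPPER BOUND

### C.1 Planning with known signs

**Lemma 8 (Labels used by Farthest-Reach).** *On a feasible assignment, the rule uses at most $\sqrt p\,k_\theta$ distinct labels if $r=\sqrt p$, and at most $3|E|^{1/3}k_\theta$ if $r=|E|^{1/3}$.*

*Proof.* Let $U$ be the label set of an optimal route, and put $U_t=U\cap(J_1\cup\dots\cup J_t)$. The set $U_t$ serves blocks $1,\dots,t$.

First suppose $k_\theta\le r$. Then $U_t$ is an allowed kit at checkpoint $t$, so a kit serving the current block always exists. Suppose a kit is chosen at $t$ and the next one is needed at $t''>t$. The kit chosen at $t$ does not serve block $t''$. By its maximality, $U_t$ fails to serve some block among $t+1,\dots,t''$. Thus $U_{t''}$ strictly contains $U_t$. Since $U_1$ is nonempty, at most $|U|=k_\theta\le r$ kits are needed. Step 3 is never reached, and at most $rk_\theta$ labels are used.

Now suppose $k_\theta>r$. If $r=\sqrt p$, the rule uses at most $p\le rk_\theta$ labels.

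If $r=|E|^{1/3}$, the kits contain at most $r^2$ labels in total, and at most $|E|/r=r^2$ labels are not rare. In each block handled by step 3, the rule uses no more distinct rare labels than the optimal route does in that block. Each rare label of $U$ occurs in at most $r$ blocks, so these counts sum to at most $rk_\theta$. The total is at most $2r^2+rk_\theta\le3rk_\theta$. □

### C.2 Screening and certification

Let $\Lambda=\min\{\sqrt p,3|E|^{1/3}\}$, and use the corresponding $r$ from Lemma 8. Set

$$\ell_0=\max\{2,\ell\},\qquad B=\log(4p\ell_0),\qquad A_h=\ell_0+\log(4Kph^2).$$

Then $A_h\ge B$. At checkpoint $t$, run epochs $h=1,2,\dots$, using fresh observations for every test.

1. Screen every label of $J_t$ at $(+B,-B)$. Discard the kit if the latest screen of one of its labels is negative.
2. If some eligible block route is screened positive, choose one by Farthest-Reach, treating the latest screens as signs. Test its uncertified labels at $(+A_h,-B)$. A positive verdict certifies a label permanently. Deploy the route if all its labels are certified; otherwise start the next epoch.
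3. If no eligible block route is screened positive, test the screened-negative labels of $J_t$ at $(+B,-A_h)$. Report infeasibility if all verdicts are negative; otherwise start the next epoch.

Call the tests in steps 2 and 3 *verifications*.

*Proof of Theorem 3.* **Stopping.** Every query concerns $J_t$ and is made at $s_t$, so it is allowed. An epoch has at most $2p$ tests. Conditionally on the past, it contains a wrong verdict with probability at most $2pe^{-B}=1/(2\ell_0)$. An epoch without a wrong verdict either crosses the block or ends the run. Epoch $h$ of a given block is therefore reached with probability at most $(2\ell_0)^{-(h-1)}$. Its conditional expected cost is at most $2p(cA_h+\kappa)$. Summing shows that the expected cost is finite on every assignment.

**Correctness.** A negative deployment or a false report of infeasibility requires a wrong verdict at a boundary $\pm A_h$. An epoch has at most $p$ verifications. The probability of any such verdict is at most

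$$K\sum_{h\ge1}pe^{-A_h}\le\frac{\pi^2}{24}\,\delta<\delta.$$

The policy stops almost surely, so it is $\delta$-correct.

**Cost.** Fix a feasible $\theta$ and let $\delta\downarrow0$. Whether a test starts is decided before its observations are drawn. We may therefore multiply the expected number of tests of each kind by the bound on their conditional mean length.

Screens in first epochs cost at most $Kp(cB+\kappa)=O(\log\ell)$. All later epochs together cost at most

$$K\sum_{h\ge2}(2\ell_0)^{-(h-1)}\,2p\,(cA_h+\kappa)=O(1).$$

It remains to count verifications in first epochs. Until the first wrong verdict, the policy follows the noiseless rule and verifies each label of its route at most once. By Lemma 8, at most $\Lambda k_\theta$ verifications start during this period. The first wrong verdict, if there is one, occurs in a first epoch, so it occurs with probability at most $K/(2\ell_0)$. At most $Kp$ first-epoch verifications follow it. Their total expected cost is thus at most

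$$\left(\Lambda k_\theta+\frac{K^2p}{2\ell_0}\right)(cA_1+\kappa)=\Lambda C_\theta\,\ell+O(1).$$

Adding the three contributions proves (3). □
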